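\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}

\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\Ri{\mathbb{R}\cup \{+\infty\}}
\def\pa{\partial}
\def\dom{\mathrm{dom}\,}
\def\e{\varepsilon}
\newcommand{\CL}[1]{\ensuremath{(\mathrm{CL}_{#1})}}
\newcommand{\SR}[1]{\ensuremath{(\mathrm{S}_{#1})}}
\newcommand{\step}[1]{\smallskip\noindent\textsc{#1}}

\title{The Clarke-Ledyaev inequality for sums and Asplund sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Clarke-Ledyaev inequality holds for every feasible subdifferential and every non-empty, closed, convex and bounded set $A$ in a Banach space. Suppose that the function in it is the sum of a lower semicontinuous function and finitely many locally Lipschitz ones. We prove that its subgradient can be replaced by a sum of subgradients of the summands, for all feasible subdifferentials, if and only if $A$ is an Asplund set. For every other such $A$ and every $n$ we construct, by transfinite induction, a feasible subdifferential lying between those of Fr\'echet and Clarke for which the inequality holds with $n$ summands and fails on $A$ with $n+1$ Lipschitz summands.
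\end{abstract}

\section{Introduction}
\label{sec:intro}

The aim of this work is to find exactly the sets on which the abstract Clarke-Ledyaev inequality extends from one function to a sum of functions.

The multidirectional mean value inequality of F.~Clarke and Yu.~Ledyaev~\cite{CL} compares the value of a function at a point with its values on a convex set. M.~Hamamdjiev, M.~Ivanov and N.~Zlateva~\cite{HIZ}, continuing \cite{HI}, derived it from the Bishop-Phelps Lemma for any subdifferential obeying a short list of axioms. These axioms provide a minimization rule only for a function plus a \emph{convex} continuous function. When $f=f_1+\dots+f_n$, however, one would like a conclusion in terms of the subgradients of the summands. There is reason to expect one, since mean value inequalities and fuzzy sum rules are equivalent when both are required on all powers of the space, see \cite{Zhu,Ioffe,Las1}. We show that on a fixed space the answer is decided by the geometry of the convex set.

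Throughout, $X$ is a real Banach space and $B_X$ is its closed unit ball. The closed and the open ball with centre $x$ and radius $\e$ are written $B(x;\e)$ and $B^\circ(x;\e)$. For $a\in X$ and $A\subset X$ put
$$
[a,A]:=\{a+t(x-a):\ t\in[0,1],\ x\in A\},\qquad A_\e:=A+\e B_X .
$$
A non-empty bounded set $D\subset X$ defines on $X^*$ the seminorm
$$
\|p\|_D:=\sup\{|p(x)|:\ x\in D\}.
$$
It is an \emph{Asplund set} if $(X^*,\|\cdot\|_{D_0})$ is separable for each non-empty countable $D_0\subset D$. This property is preserved by translations. Weakly compact sets have it, and $X$ is an Asplund space exactly when all its bounded sets have it, see \cite{St2} and \cite[Section~1.4]{Fbook}. The Fr\'echet and the Clarke subdifferentials are denoted by $\pa_F$ and $\pa_C$.

Here are the axioms of \cite{HIZ}; for the first five see also \cite{Tbook}.

\begin{df}
\label{def:feasible}
Let $\pa$ assign a set $\pa f(x)\subset X^*$ to each lower semicontinuous $f:X\to\Ri$ and each $x\in X$. It is a \emph{feasible subdifferential} on $X$ if the following hold.

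(P1) Outside $\dom f$ the set $\pa f(x)$ is empty.

(P2) The set $\pa f(x)$ depends only on the values of $f$ near $x$.

(P3) It is the subdifferential of Convex Analysis when $f$ is convex and continuous near $x$.

(P4) It contains $0$ when $f$ has a finite local minimum at $x$.

(P5) Whenever $g$ is convex and continuous, $f+g$ has a finite minimum at $\bar x$, and $\e>0$, one can find $x,y\in B^\circ(\bar x;\e)$, $p\in\pa f(x)$ and $q\in\pa g(y)$ with $|f(x)-f(\bar x)|<\e$ and $\|p+q\|<\e$.

(P6) Some $\tilde\pa$ on $X\times\R$ has the properties (P1)--(P5) and satisfies $\tilde\pa h(x,t)\subset\pa f(x)\times\{\kappa\}$ for all functions $h(x,t)=f(x)+\kappa t$, $\kappa\in\R$.
\end{df}

In view of (P2), a local minimum is enough in (P5). We call a tuple $(f_1,\dots,f_n)$ \emph{admissible} if $f_1:X\to\Ri$ is lower semicontinuous and $f_2,\dots,f_n:X\to\R$ are locally Lipschitz.

\begin{df}
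\label{def:CL}
Let $A\subset X$ be non-empty, closed, convex and bounded, and let $a\in X$. We say that $\pa$ satisfies \CL{n} \emph{for} $(a,A)$ if the following is true. Let $f$ be the sum of an admissible tuple $(f_1,\dots,f_n)$, let $a\in\dom f$, $\e>0$, and
$$
r<\sup_{\delta>0}\inf f(A_\delta).
$$
Then there are $\xi_1,\dots,\xi_n\in[a,A]_\e$, at mutual distances less than $\e$, and $p_j\in\pa f_j(\xi_j)$ such that $\sum_j f_j(\xi_j)<\max\{f(a),r\}+\e$ and
\begin{equation}
\label{eq:CL}
\inf p(A)-p(a)>r-f(a),\quad\text{where } p:=p_1+\dots+p_n .
\end{equation}
\end{df}

In these terms, \cite[Theorem~1.3]{HIZ} says that every feasible subdifferential satisfies \CL{1} for every pair $(a,A)$. Our main result is the following.

\begin{thm}
\label{thm:main}
Let $A$ be a non-empty, closed, convex and bounded subset of a Banach space $X$, and let $a\in X$. The following are equivalent:

\emph{(i)} $A$ is an Asplund set;

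\emph{(ii)} every feasible subdifferential on $X$ satisfies \CL{n} for $(a,A)$, for all $n$;

\emph{(iii)} every feasible subdifferential on $X$ satisfies \CL{2} for $(a,A)$.
\end{thm}

So the extension to sums is available on weakly compact convex sets in any space, but not on the unit ball of $\ell_1$ or of $C[0,1]$. One might hope to restore it by allowing a fixed number of nonconvex functions in (P5). To state why this does not help, we name the corresponding rule.

\begin{df}
\label{def:S}
Let $D\subset X$ be non-empty and bounded. We say that $\pa$ satisfies \SR{n} \emph{on} $D$ if the following is true. Let $(f_1,\dots,f_n)$ be admissible, let $f_0:X\to\R$ be convex and continuous, and let $f_0+\dots+f_n$ have a finite local minimum at $\bar x$. Then for each $\e>0$ there are $x_j\in B^\circ(\bar x;\e)$ and $p_j\in\pa f_j(x_j)$, $0\le j\le n$, such that
$$
|f_j(x_j)-f_j(\bar x)|<\e\ \text{ for all } j,\qquad \|p_0+\dots+p_n\|_D<\e .
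$$
\end{df}

\begin{thm}
\label{thm:example}
Let $A\subset X$ be a non-empty, closed, convex and bounded set which is not an Asplund set. Let $a\in X$ and $n\ge1$. Then there is a feasible subdifferential $\pa$ on $X$ with the following properties.

\emph{(a)} For every lower semicontinuous $f$ one has $\pa_Ff\subset\pa f\subset\pa_Cf$, and
$$
\pa\big(\lambda f(\cdot+u)+\varphi\big)(x)=\lambda\,\pa f(x+u)+\varphi'(x)
$$
for all $\lambda>0$, $x,u\in X$ and $\varphi\in C^1(X)$.

\emph{(b)} It satisfies \SR{n} on $B_X$, and \CL{n} for every pair as in Definition~\ref{def:CL}.

\emph{(c)} There are functions $F_0,\dots,F_n$, each a difference of two continuous sublinear functions, such that $F_0+\dots+F_n\equiv0$ and
$$
\inf p(A)-p(a)\le-\tfrac15
$$
for all $\xi_0,\dots,\xi_n\in X$ and all $p\in\pa F_0(\xi_0)+\dots+\pa F_n(\xi_n)$. In particular, \CL{n+1} fails for $(a,A)$.
\end{thm}

The points $\xi_i$ in (c) are unrestricted, so it is \eqref{eq:CL} itself that fails, and by (a) the deficit can be made arbitrarily large. The set $A$ need not be symmetric or have interior points. Taking $A=B_X$ and using Proposition~\ref{prop:asplund} below, we also see that for any fixed $n$ the implication $\SR{n}\Rightarrow\SR{n+1}$ on $B_X$ is valid for all feasible subdifferentials if and only if $X$ is an Asplund space. We stress that Theorem~\ref{thm:example} concerns the reach of the axioms. Our subdifferential is built from a well-ordering of the continuum and is not one of the classical ones.

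Let us indicate the closest earlier work. For $D=B_X$ and $X$ Asplund, Proposition~\ref{prop:asplund} combines two known facts: M.~Fabian's sum rule~\cite{Fab}, and the approximation of Fr\'echet subgradients by those of any subdifferential with a rule like (P5), see e.g.~\cite{Las2}. We pass to Asplund sets by C.~Stegall's factorization~\cite{St2}. The main novelty is therefore Theorem~\ref{thm:example}. The limiting example of J.~Vanderwerff and Q.~Zhu~\cite{VZ} for sum rules and Clarke-Ledyaev type inequalities has a different cause: it exists in all infinite-dimensional spaces and needs non-Lipschitz functions. Our proof borrows Stegall's tree construction~\cite{St1}, K.~Milliken's partition theorem~\cite{Mil}, the category argument of R.~Deville, G.~Godefroy and V.~Zizler~\cite{DGZ}, and the classical induction producing Bernstein sets.

Section~\ref{sec:positive} treats Asplund sets. The subdifferential of Theorem~\ref{thm:example} is constructed in Section~\ref{sec:construction}, and both theorems are proved in Section~\ref{sec:proof}. The Appendix contains the proof of a lemma on non-Asplund sets and shows that (P6) follows from the other axioms.

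\section{Positive result}
\label{sec:positive}

We use three known results. The first is from \cite{St2}, see also \cite[Section~1.4]{Fbook}: for each Asplund set $D\subset X$ there are an Asplund space $Z$ and a bounded linear operator $T:Z\to X$ with $D\subset T(B_Z)$. The second is from \cite{Fab}: if a finite sum of Lipschitz functions $\phi_j$ on an Asplund space has a local minimum at $0$, then for each $\beta>0$ there are $z_j$ and $z_j^*\in\pa_F\phi_j(z_j)$ with $\|z_j\|<\beta$ and $\|\sum_jz_j^*\|<\beta$. The third is the following.

\begin{lem}[{\cite{HI}, \cite[Lemma~3.1]{HIZ}}]
\label{lem:HI}
Let $\pa$ satisfy \emph{(P1)--(P5)}. Let $h$ be proper and lower semicontinuous, let $\psi$ be convex and continuous, and let $\inf(h+\psi)>-\infty$. Given $\e>0$, there exist $x,y\in X$, $p\in\pa h(x)$ and $q\in\pa\psi(y)$ with
$$
\|x-y\|<\e,\qquad h(x)+\psi(y)<\inf(h+\psi)+\e,\qquad\|p+q\|<\e .
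$$
\end{lem}

If $h$ is proper and bounded below and $L>0$, then
$$
h^L(u):=\inf_{x\in X}\big(h(x)+L\|x-u\|\big)
$$
is an $L$-Lipschitz function. The next lemma carries subgradients from $Z$ to $X$.

\begin{lem}
\label{lem:lift}
Let $\pa$ be feasible on $X$ and let $h$ be proper, lower semicontinuous and bounded below. Let $T:Z\to X$ be a bounded linear operator, let $u\in X$, and let $z^*$ be a Fr\'echet subgradient of $z\mapsto h^L(u+Tz)$ at $0$. Then for each $\beta>0$ there are $x\in X$ and $p\in\pa h(x)$ such that
$$
h(x)+L\|x-u\|<h^L(u)+\beta,\qquad\|T^*p-z^*\|<\beta .
$$
\end{lem}

\begin{proof}
Put $\e:=\beta/3$ and
$$
\Psi(x,z):=L\|x-u-Tz\|-z^*(z)+2\e\|z\| .
$$
By the assumption on $z^*$ there is $\delta>0$ such that
\begin{equation}
\label{eq:lift}
h(x)+\Psi(x,z)\ge h^L(u)+\e\|z\|,\quad\forall x\in X,\ \forall z\in\delta B_Z .
\end{equation}
The function $\psi(x):=\inf_{\|z\|\le\delta}\Psi(x,z)$ is convex and $L$-Lipschitz, and $\inf(h+\psi)=h^L(u)$. Let $x_m,y_m,p_m,q_m$ be given by Lemma~\ref{lem:HI} with accuracy $1/m$, and take $z_m\in\delta B_Z$ with $\Psi(y_m,z_m)<\psi(y_m)+1/m$. Then
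$$
h(x_m)+\Psi(x_m,z_m)<h^L(u)+(L+2)/m .
$$
By \eqref{eq:lift} we get $z_m\to0$, and hence $h(x_m)+L\|x_m-u\|\to h^L(u)$. For large $m$ and all $w\in(\delta/2)B_Z$,
\begin{align*}
q_m(Tw)&\le\psi(y_m+Tw)-\psi(y_m)\\
&\le\Psi(y_m+Tw,z_m+w)-\Psi(y_m,z_m)+1/m\\
&\le-z^*(w)+2\e\|w\|+1/m .
\end{align*}
Thus $\limsup_m\|T^*p_m-z^*\|\le2\e$, and $(x_m,p_m)$ is as required for large $m$.
\end{proof}

\begin{prop}
\label{prop:asplund}
A feasible subdifferential satisfies \SR{n} on every Asplund set $D$, for every $n$.
\end{prop}

\begin{proof}
Take an Asplund space $Z$ and $T:Z\to X$ with $D\subset T(B_Z)$. Let $f_0,\dots,f_n$ and $\bar x$ be as in Definition~\ref{def:S}. Choose a closed ball $B$ centred at $\bar x$ on which $\bar x$ minimizes the sum and all $f_j$, $j\ne1$, are Lipschitz with some constant $\Lambda$. On $B$ we have
$$
f_1\ge\sum_{j=0}^nf_j(\bar x)-\sum_{j\ne1}f_j ,
$$
with equality at $\bar x$, and the right-hand side is $n\Lambda$-Lipschitz there. In particular, for $L:=n\Lambda+1$,
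\begin{equation}
\label{eq:calm}
f_j(x)\ge f_j(\bar x)-(L-1)\|x-\bar x\|,\quad\forall x\in B,\ 0\le j\le n .
\end{equation}
Let $h_j$ equal $f_j$ on $B$ and $+\infty$ elsewhere. On $B$ we have $h_j^L=f_j$ for $j\ne1$, while $h_1^L$ lies between $f_1$ and its minorant above. So $h_j^L(\bar x)=f_j(\bar x)$ for all $j$, and the sum of the functions $\phi_j(z):=h_j^L(\bar x+Tz)$ has a local minimum at $0$.

Let $\beta>0$. Fabian's rule gives $z_j^*\in\pa_F\phi_j(z_j)$ with $\|Tz_j\|<\beta$ and $\|\sum_jz_j^*\|<\beta$. Lemma~\ref{lem:lift}, with $u=\bar x+Tz_j$, gives $x_j\in B$ and $p_j\in\pa h_j(x_j)$ such that $\|T^*p_j-z_j^*\|<\beta$ and
$$
f_j(x_j)+L\|x_j-\bar x\|<f_j(\bar x)+(2L+1)\beta .
$$
Together with \eqref{eq:calm} this yields
$$
\|x_j-\bar x\|<(2L+1)\beta,\qquad|f_j(x_j)-f_j(\bar x)|<L(2L+1)\beta .
$$
For small $\beta$ the points $x_j$ are interior to $B$, so $p_j\in\pa f_j(x_j)$ by (P2). Finally, $\|\sum_jp_j\|_D\le\|T^*\sum_jp_j\|<(n+2)\beta$.
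\end{proof}

To get the mean value inequality we apply the theorem of \cite{HIZ} to an auxiliary subdifferential.

\begin{prop}
\label{prop:StoCL}
Let $(a,A)$ be as in Definition~\ref{def:CL}. A feasible subdifferential which satisfies \SR{n} on $D:=A-a$ satisfies \CL{n} for $(a,A)$.
\end{prop}

\begin{proof}
Let $f=f_1+\dots+f_n$, $r$ and $\e$ be as in Definition~\ref{def:CL}. Fix $\beta>0$ such that $(n+2)\beta<\e$ and $r+\beta<\sup_{\delta>0}\inf f(A_\delta)$. For $x\in\dom f$ let $R(x)$ consist of all $p\in X^*$ for which there are $\xi_j\in B^\circ(x;\beta)$ and $p_j\in\pa f_j(\xi_j)$, $1\le j\le n$, with
$$
|f_j(\xi_j)-f_j(x)|<\beta,\qquad\|p-(p_1+\dots+p_n)\|_D<\beta .
$$
For a lower semicontinuous $h$ define $\pa'h(x)$ by the first applicable line of
$$
\pa'h(x):=\begin{cases}
\varnothing,&x\notin\dom h,\\
\pa h(x),&h\text{ is convex and continuous near }x,\\
R(x),&h=f\text{ near }x,\\
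X^*,&\text{otherwise.}
\end{cases}
$$
Properties (P1)--(P3) are clear, and (P4), (P5) need checking only when the third line applies at the minimum point $\bar x$. There \SR{n} with $f_0=g$ gives $q\in\pa g(y)$, with $y$ arbitrarily near $\bar x$, such that $-q\in R(\bar x)$. This is (P5), and for $g=0$ it is (P4). By Lemma~\ref{lem:P6}, $\pa'$ is feasible.

Moreover, $\pa'f(x)\subset R(x)$ on $\dom f$. Indeed, if the second line applies and $p\in\pa'f(x)$, use \SR{n} with $f_0=-p$.

By \cite[Theorem~1.3]{HIZ}, $\pa'$ satisfies \CL{1}. So there are $\xi\in[a,A]_\beta$ and $p\in R(\xi)$ such that
$$
f(\xi)<\max\{f(a),r\}+2\beta,\qquad\inf p(D)>r+\beta-f(a).
$$
The points $\xi_j$ and the functionals $p_j$ witnessing $p\in R(\xi)$ have all the required properties.
\end{proof}

\section{Construction}
\label{sec:construction}

Let $\Delta:=\{0,1\}^{\mathbb N}$ be the Cantor set. A \emph{node} is a finite word $s$ in the letters $0$ and $1$. We write $[s]$ for the set of all $t\in\Delta$ beginning with $s$, and $\mathbf 1_s$ for the characteristic function of $[s]$. All we need to know about non-Asplund sets is in the following lemma, proved in the Appendix.

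\begin{lem}
\label{lem:tree}
Let $D\subset X$ be a convex bounded set which is not an Asplund set, and let $0<\eta<1/2$. Then there are a weak$^*$ compact set $K\subset X^*$, a weak$^*$ continuous surjection $\pi:K\to\Delta$, a number $c$, and points $d_s\in D$ indexed by the nodes, such that
\begin{equation}
\label{eq:tree}
|k(d_s)-c-\mathbf 1_s(\pi(k))|\le\eta\quad\text{for all $k\in K$ and all }s,
\end{equation}
and every non-empty relatively weak$^*$ open subset of $K$ contains one of the sets $K_s:=\pi^{-1}([s])$.
\end{lem}

For the rest of this section fix $A$, $a$ and $n$ as in Theorem~\ref{thm:example}, and apply the lemma with
$$
D:=A-a,\qquad\eta:=\frac1{1000\,n}.
$$
Choose pairwise disjoint sets $\Delta_0,\dots,\Delta_n$, each of the form $[s]$. Their indices are read modulo $n+1$. Put
$$
N_i:=\{s:\ [s]\subset\Delta_i\},\qquad K^i:=\pi^{-1}(\Delta_i),
$$
$$
\sigma_i(x):=\max_{k\in K^i}k(x),\qquad F_i:=\sigma_i-\sigma_{i+1}.
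$$
The $\sigma_i$ are continuous and sublinear, and $F_0+\dots+F_n\equiv0$. Let $M_i(x)$ be the set of those $k\in K^i$ for which $k(x)=\sigma_i(x)$. The directional derivative of a maximum over a compact set is $\sigma_i'(x;w)=\max_{k\in M_i(x)}k(w)$. Since $\pa_CF_i\subset\pa_C\sigma_i-\pa_C\sigma_{i+1}$, it follows that
\begin{equation}
\label{eq:clarke}
p(w)\le\max_{k\in M_i(x)}k(w)-\min_{k\in M_{i+1}(x)}k(w),\quad\forall p\in\pa_CF_i(x),\ \forall w\in X .
\end{equation}

We use the last assertion of Lemma~\ref{lem:tree} in the following form. Given $x\in X$, an index $i$, $\tau>0$ and a finite set $\Gamma\subset\Delta$, there are arbitrarily long $s\in N_i$ with
\begin{equation}
\label{eq:near}
[s]\cap\Gamma=\varnothing\quad\text{and}\quad k(x)>\sigma_i(x)-\eta\tau,\ \ \forall k\in K_s .
\end{equation}

\begin{lem}
\label{lem:rough}
$\pa_FF_i(x)=\varnothing$ for all $i$ and all $x\in X$.
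\end{lem}

\begin{proof}
Let $\tau>0$. Take $s\in N_{i+1}$ satisfying \eqref{eq:near} for the index $i+1$, and put $w:=\tau(d_{s0}-d_{s1})$. By \eqref{eq:tree}, testing with elements of $K_{s0}$ and $K_{s1}$,
$$
\sigma_{i+1}(x\pm w)\ge\sigma_{i+1}(x)+(1-3\eta)\tau .
$$
On $K^i$ we have $|k(w)|\le2\eta\tau$, so $\sigma_i(x\pm w)\le\sigma_i(x)+2\eta\tau$. Therefore
$$
F_i(x+w)+F_i(x-w)-2F_i(x)\le-2(1-5\eta)\tau\le-\tau .
$$
As $\|w\|\le\tau\,\mathrm{diam}\,D$ and $\tau$ is arbitrary, there is no Fr\'echet subgradient at $x$.
\end{proof}

The next lemma lets us make the subdifferential invariant without losing control of the values $p(d_s)$.

\begin{lem}
\label{lem:rigid}
Suppose that $F_i=\lambda F_j(\cdot+u)+\varphi$ near $x$, where $\lambda>0$, $u\in X$ and $\varphi$ is $C^1$ near $x$. Then $j=i$, and for every $q\in\pa_CF_i(x+u)$ the functional $p:=\lambda q+\varphi'(x)$ satisfies
$$
|p(d_s)-q(d_s)|\le50\eta\quad\text{for all }s .
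$$
\end{lem}

\begin{proof}
Fix an index $m$, a finite $\Gamma\subset\Delta$ and $l\in\mathbb N$. Consider the set of $y\in X$ such that $M_m(y)\subset K_s$ for some $s$ of length at least $l$ with $[s]\cap\Gamma=\varnothing$. It is open, because $K_s$ is relatively open and closed in $K$. It is dense, because \eqref{eq:near} at $y$ and \eqref{eq:tree} imply $M_m(y+\tau d_s)\subset K_s$. So for a residual set of points $y$ the map $\pi$ is constant on each $M_m(y)$, with value outside $\Gamma$.

By the Baire theorem we can thus choose first $y_1$ and then $y_2$, arbitrarily near $x$, such that for $\ell=1,2$ the map $\pi$ takes constant values $b_\ell,t_\ell,b_\ell',t_\ell'$ on
$$
M_i(y_\ell),\quad M_{i+1}(y_\ell),\quad M_j(y_\ell+u),\quad M_{j+1}(y_\ell+u),
$$
respectively, and none of the values for $\ell=2$ occurs for $\ell=1$. Consider the combinations of Dirac measures
$$
\mu_\ell:=\delta_{b_\ell}-\delta_{t_\ell}-\lambda(\delta_{b'_\ell}-\delta_{t'_\ell}).
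$$
Differentiating $\varphi=F_i-\lambda F_j(\cdot+u)$ at $y_\ell$ in the direction $d_s$, we get $|\varphi'(y_\ell)(d_s)-\mu_\ell([s])|\le2\eta(1+\lambda)$. If $y_1,y_2$ are near enough to $x$, then
\begin{equation}
\label{eq:rigid}
|\varphi'(x)(d_s)-\mu_\ell([s])|\le3\eta(1+\lambda)\quad\text{for all $s$ and }\ell=1,2 .
\end{equation}
The supports of $\mu_1$ and $\mu_2$ are finite and disjoint. Using long nodes in \eqref{eq:rigid}, we see that each atom of $\mu_1$ has absolute mass at most $6\eta(1+\lambda)<\max\{1,\lambda\}$.

This forces $b_1=b_1'$ and $t_1=t_1'$: look at the masses of $b_1,t_1$ if $\lambda\le1$, and at those of $b_1',t_1'$ if $\lambda\ge1$. Hence $j=i$, $\mu_1=(1-\lambda)(\delta_{b_1}-\delta_{t_1})$ and $|1-\lambda|\le6\eta(1+\lambda)$. So $\lambda\le2$, $|1-\lambda|\le18\eta$, and \eqref{eq:rigid} gives $|\varphi'(x)(d_s)|\le27\eta$. It remains to note that $|q(d_s)|\le1+2\eta$ by \eqref{eq:clarke} and \eqref{eq:tree}.
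\end{proof}

The difference between $n$ and $n+1$ summands comes from a simple fact: $n$ edges cannot form a cycle of length $n+1$.

\begin{lem}
\label{lem:graph}
There is a set $E\subset\bigcup_i(\Delta_i\times\Delta_{i+1})$ with the following properties.

\emph{(E1)} There are no $t_i\in\Delta_i$, $0\le i\le n$, such that $(t_i,t_{i+1})\in E$ for all $i$ modulo $n+1$.

\emph{(E2)} Let $m\le n$. For $1\le j\le m$ let $i_j$ be an index and let $b_j:\Delta\to\Delta_{i_j}$ and $t_j:\Delta\to\Delta_{i_j+1}$ be continuous, with $t_j$ injective. Then there is $\alpha\in\Delta$ such that $(b_j(\alpha),t_j(\alpha))\in E$ for all $j$.
\end{lem}

\begin{proof}
There are continuum many systems of maps as in (E2). Enumerate them by the ordinals $\nu<\mathfrak c$, where $\mathfrak c$ is the least ordinal of cardinality continuum. At stage $\nu$, fewer than $\mathfrak c$ points occur in the pairs already put in $E$. The maps $t_j$ of the $\nu$-th system are injective, so there is $\alpha$ such that no $t_j(\alpha)$ is among these points. Put the pairs $(b_j(\alpha),t_j(\alpha))$ in $E$. This ensures (E2).

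Suppose that $t_0,\dots,t_n$ violate (E1), and let $(t_i,t_{i+1})$ be added at stage $\nu_i$. The point $t_{i+1}$ does not occur before stage $\nu_i$, and it does occur at stage $\nu_{i+1}$. So $\nu_i\le\nu_{i+1}$ for all $i$ modulo $n+1$, and all the stages coincide. But at most $n$ pairs are added at one stage, and ours are $n+1$ distinct pairs.
\end{proof}

We can now define the subdifferential. Let $p\in X^*$. Call $t\in\Delta_{i+1}$ an \emph{$i$-head} of $p$ if
$$
p(d_s)\le-1+2\eta\quad\text{whenever $s\in N_{i+1}$ and }t\in[s],
$$
and call $b\in\Delta_i$ an \emph{$i$-tail} of $p$ if
$$
p(d_s)\ge2/3\quad\text{whenever $s\in N_i$ and }b\in[s].
$$
Let $Q_i$ be the set of all $p$ which have an $i$-head $t$ such that $(b,t)\in E$ for every $i$-tail $b$ of $p$. There may be no $i$-tails at all.

A lower semicontinuous function $f$ is \emph{exceptional} at $x$ if it has a representation
\begin{equation}
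\label{eq:rep}
f=\lambda F_i(\cdot+u)+\varphi\quad\text{near }x,
\end{equation}
with an index $i$, $\lambda>0$, $u\in X$ and $\varphi$ of class $C^1$ near $x$. The points where $f$ is exceptional form an open set. At such a point put
\begin{equation}
\label{eq:def}
\pa f(x):=\bigcup\Big(\lambda\big(\pa_CF_i(x+u)\cap Q_i\big)+\varphi'(x)\Big),
\end{equation}
the union being over all representations \eqref{eq:rep}. At all other points put $\pa f(x):=\pa_Cf(x)$. By Lemma~\ref{lem:rough},
\begin{equation}
\label{eq:nonexc}
\pa_Ff(x)\ne\varnothing\quad\Longrightarrow\quad f\text{ is not exceptional at }x .
\end{equation}

The following proposition is the heart of the proof. We produce a Cantor set of ways to satisfy the sum rule with Clarke subgradients, and (E2) then picks one that survives in $\pa$.

\begin{prop}
\label{prop:key}
The operator $\pa$ satisfies \SR{n} on $B_X$.
\end{prop}

\begin{proof}
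Let $f_0,\dots,f_n$, $\bar x$ and $\e$ be as in Definition~\ref{def:S}. Take a closed ball $B$ centred at $\bar x$ on which $\bar x$ minimizes the sum and all $f_j$, $j\ne1$, are $\Lambda$-Lipschitz. We work in $Y:=X^{n+1}$ with the maximum norm and coordinates $x=(x_0,\dots,x_n)$. Let $d_s^j\in Y$ have $j$-th coordinate $d_s$ and all other coordinates $0$.

Call a Lipschitz function on $Y$ \emph{tree-smooth} if, for all $j$ and $s$, its two-sided derivative in the direction $d_s^j$ exists everywhere and is continuous. By the mean value theorem, every Clarke subgradient of such a function takes at $d_s^j$ the value of this derivative. The bounded tree-smooth functions form a Banach space $\mathcal B$ under the norm $\sup|\psi|+\mathrm{Lip}\,\psi$, since convergence in this norm implies uniform convergence of each directional derivative.

\step{Step 1. A family of penalized problems.}
Let $\theta\in(0,\e/2)$, to be fixed in Step~2. Choose $\nu_s>0$ with $\sum_s\nu_s\|d_s\|^2\le\theta$, and put
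$$
\rho(y):=\max_{\|p\|\le1}\Big(p(y)-\sum_s\nu_s\,p(d_s)^2\Big),\quad y\in X .
$$
The maximized function is weak$^*$ continuous on the dual ball. The function $\rho$ is $1$-Lipschitz, and $\max\{0,\|y\|-\theta\}\le\rho(y)\le\|y\|$. By the strict convexity of the square, all maximizers $p$ at a given $y$ have the same value $p(d_s)$. This value is thus the two-sided derivative of $\rho$ at $y$ in the direction $d_s$, and by weak$^*$ compactness it is continuous in $y$. Hence
$$
G(x):=(\Lambda+1)\sum_{j\ne1}\rho(x_j-x_1)+\frac\e2\,\rho(x_1-\bar x)
$$
is tree-smooth, with a Lipschitz constant independent of $\theta$. Let
$$
\Omega:=\{(v,\psi)\in Y\times\mathcal B:\ \|v\|<\theta,\ \|\psi\|<\theta\}.
$$
For $\omega=(v,\psi)\in\Omega$ define
$$
\Phi_\omega(x):=\sum_{j=0}^nf_j(x_j)+(G+\psi)(x-v),\quad x\in B^{n+1}.
$$
These functions are lower semicontinuous and bounded below. They have a common non-empty domain, on which $|\Phi_\omega-\Phi_{\omega'}|$ is bounded by a constant multiple of $\|\omega-\omega'\|$.

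Let $\Omega_m$ be the set of $\omega\in\Omega$ such that, for some $\kappa>0$, the set $\{\Phi_\omega\le\inf\Phi_\omega+\kappa\}$ has diameter less than $1/m$. It is open. To see that it is dense we argue as in \cite{DGZ}. There is $\chi\in\mathcal B$ with $0\le\chi\le1=\chi(0)$ and with support of diameter less than $1/m$: compose $\sum_j\rho(Rx_j)$, for large $R$, with a $C^1$ cut-off function. Given $(v,\psi)\in\Omega$ and a small $\kappa>0$, choose $x^0$ with $\Phi_{(v,\psi)}(x^0)<\inf\Phi_{(v,\psi)}+\kappa/2$. Then
$$
\big(v,\ \psi-\kappa\chi(\cdot+v-x^0)\big)\in\Omega_m .
$$
So $\mathcal G:=\bigcap_m\Omega_m$ is a dense $G_\delta$ subset of $\Omega$. For $\omega\in\mathcal G$ all minimizing sequences of $\Phi_\omega$ converge to its unique minimum point $z(\omega)$. Consequently $z:\mathcal G\to Y$ is continuous.

\step{Step 2. Clarke subgradients.}
Let $\omega=(v,\psi)\in\mathcal G$ and $z=z(\omega)$. Comparison with the point $(\bar x,\dots,\bar x)$ gives
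$$
\sum_jf_j(z_j)+(\Lambda+1)\sum_{j\ne1}\|z_j-z_1\|+\frac\e2\|z_1-\bar x\|\le\sum_jf_j(\bar x)+C\theta,
$$
with $C$ independent of $\theta$ and $\omega$. On the other hand,
$$
\sum_jf_j(z_j)\ge\sum_jf_j(\bar x)-\Lambda\sum_{j\ne1}\|z_j-z_1\| .
$$
So, as $\theta\to0$, we have $z_j\to\bar x$ and $\sum_jf_j(z_j)\to\sum_jf_j(\bar x)$, uniformly in $\omega$. All summands but one are Lipschitz on $B$. We may therefore fix $\theta$ such that, for all $\omega\in\mathcal G$ and all $j$, the point $z_j$ is interior to $B$ and
\begin{equation}
\label{eq:local}
\|z_j-\bar x\|<\e,\qquad|f_j(z_j)-f_j(\bar x)|<\e .
\end{equation}

Apply at the minimum point $z$ Clarke's sum rule for one lower semicontinuous and several Lipschitz functions, see \cite[Section~2.9]{Cbook}. It gives $p_j(\omega)\in\pa_Cf_j(z_j)$ such that
$$
-\big(p_0(\omega),\dots,p_n(\omega)\big)\in\pa_C(G+\psi)(z-v).
$$
A shift by $(y,\dots,y)$ changes $G+\psi$ by at most $(\e/2+\theta)\|y\|$. Hence
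\begin{equation}
\label{eq:small}
\|p_0(\omega)+\dots+p_n(\omega)\|<\e .
\end{equation}
Further, $-p_j(\omega)(d_s)$ is the derivative of $G+\psi$ at $z(\omega)-v$ in the direction $d_s^j$. Therefore, however the $p_j(\omega)$ are chosen,
\begin{equation}
\label{eq:cont}
\omega\mapsto p_j(\omega)(d_s)\ \text{ is continuous on $\mathcal G$ for all $j$ and $s$.}
\end{equation}
By \eqref{eq:local} and \eqref{eq:small}, it suffices to find one $\omega\in\mathcal G$ such that $p_j(\omega)\in\pa f_j(z_j(\omega))$ for all $j$.

Choose $\omega_0\in\mathcal G$ for which the set
$$
J:=\{j:\ f_j\text{ is exceptional at }z_j(\omega_0)\}
$$
has the largest possible cardinality. If $J$ is empty we are done. By \eqref{eq:nonexc}, $0\notin J$, so $J$ has at most $n$ elements. For $j\in J$ fix a representation
$$
f_j=\lambda_jF_{i_j}(\cdot+u_j)+\varphi_j
$$
on an open neighbourhood $O_j$ of $z_j(\omega_0)$, with $\varphi_j\in C^1(O_j)$. The set
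$$
\mathcal U:=\{\omega\in\mathcal G:\ z_j(\omega)\in O_j\text{ for all }j\in J\}
$$
is non-empty and open in $\mathcal G$. For $\omega\in\mathcal U$ and $j\notin J$, the maximality of $J$ shows that $f_j$ is not exceptional at $z_j(\omega)$, so $p_j(\omega)\in\pa f_j(z_j(\omega))$. For $j\in J$ put
$$
y_j(\omega):=z_j(\omega)+u_j,\qquad q_j(\omega):=\frac{p_j(\omega)-\varphi_j'(z_j(\omega))}{\lambda_j}\in\pa_CF_{i_j}(y_j(\omega)).
$$
It remains to find $\omega\in\mathcal U$ such that
\begin{equation}
\label{eq:goal}
q_j(\omega)\in Q_{i_j},\quad\forall j\in J .
\end{equation}

\step{Step 3. The heads.}
Fix $j\in J$ and write $i:=i_j$. Let $\omega\in\mathcal U$, $y:=y_j(\omega)$ and $s\in N_{i+1}$. The point $z(\omega)$ is a minimum of $\Phi_\omega$, and both $\varphi_j$ and the penalty are differentiable along the line through it in the direction $d_s^j$. Hence
$$
F_i'(y;d_s)+F_i'(y;-d_s)\ge0 .
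$$
This says that the oscillation of $k\mapsto k(d_s)$ on $M_{i+1}(y)$ does not exceed its oscillation on $M_i(y)$, which is at most $2\eta$. If $\pi$ took two values on $M_{i+1}(y)$, a node $s\in N_{i+1}$ separating them would give an oscillation of at least $1-2\eta$. So $\pi$ takes a single value $t_j(\omega)\in\Delta_{i+1}$ on $M_{i+1}(y)$.

By \eqref{eq:clarke} and \eqref{eq:tree}, $t_j(\omega)$ is an $i$-head of $q_j(\omega)$. The map $t_j$ is continuous on $\mathcal U$, because $y_j$ is continuous, $K$ is compact, and the graph of $M_{i+1}$ is closed in $X\times K$.

\step{Claim.} The map $t_j$ is not constant on any non-empty open subset of $\mathcal U$.

\smallskip
Suppose that $t_j\equiv t$ on a neighbourhood of $\omega=(v,\psi)$ in $\mathcal U$. Put $z:=z(\omega)$ and $y:=y_j(\omega)$. For a small $\tau>0$ take $s\in N_{i+1}$ satisfying \eqref{eq:near} at $y$, for the index $i+1$ and $\Gamma=\{t\}$. Then
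\begin{equation}
\label{eq:gain}
F_i(y+\tau d_s)-F_i(y)\le\tau(c+\eta)-\tau(c+1-2\eta)=-(1-3\eta)\tau .
\end{equation}
Put $w:=\tau d_s^j$ and $\omega':=(v+w,\psi)$. By density choose $\omega''\in\mathcal G$ with $\|\omega''-\omega'\|\le\tau$ and $|\Phi_{\omega''}-\Phi_{\omega'}|\le\tau^2$ on the common domain. Put $z'':=z(\omega'')$. As $\tau\to0$, we have $\omega''\to\omega$ and $z''\to z$. So for small $\tau$ we have $t_j(\omega'')=t\notin[s]$. Let $y'':=y_j(\omega'')$. Testing $\sigma_{i+1}(y''-\tau d_s)$ with an element of $M_{i+1}(y'')$, we get
\begin{equation}
\label{eq:loss}
F_i(y''-\tau d_s)-F_i(y'')\le-\tau(c-\eta)+\tau(c+\eta)=2\eta\tau .
\end{equation}
For small $\tau$ the points $z+w$ and $z''-w$ lie in $B^{n+1}$, and the minimality of $z$ and $z''$ gives
$$
\big[\Phi_{\omega'}(z+w)-\Phi_\omega(z)\big]+\big[\Phi_\omega(z''-w)-\Phi_{\omega'}(z'')\big]\ge-2\tau^2 .
$$
The penalty terms cancel in each bracket, so the left-hand side equals
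$$
\big[f_j(z_j+\tau d_s)-f_j(z_j)\big]+\big[f_j(z_j''-\tau d_s)-f_j(z_j'')\big].
$$
The total contribution of $\varphi_j$ is $o(\tau)$, since $\varphi_j'$ is continuous and the $d_s$ are bounded. By \eqref{eq:gain} and \eqref{eq:loss} we obtain
$$
-\lambda_j(1-5\eta)\tau+o(\tau)\ge-2\tau^2,
$$
which is false for small $\tau$. The claim is proved.

\step{Step 4. The choice of $\omega$.}
By the claim, the fibres of the maps $t_j$, $j\in J$, are closed and nowhere dense in $\mathcal U$. So each non-empty open $V\subset\mathcal U$ contains two points at which every $t_j$ takes different values. These points have arbitrarily small neighbourhoods $V_0,V_1$, with closures in $V$, such that $t_j(V_0)\cap t_j(V_1)=\varnothing$ for all $j\in J$. The space $\mathcal U$ is completely metrizable. Iterating the splitting, we get a continuous map $\alpha\mapsto\omega_\alpha$ from $\Delta$ to $\mathcal U$ such that each map $\alpha\mapsto t_j(\omega_\alpha)$ is injective.

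Let $j\in J$ and $i:=i_j$. If $s,s'\in N_i$ and $[s]\cap[s']=\varnothing$, then \eqref{eq:clarke} and \eqref{eq:tree} give
$$
q_j(\omega_\alpha)(d_s+d_{s'})\le1+4\eta<4/3 .
$$
Thus $q_j(\omega_\alpha)$ has at most one $i$-tail. By \eqref{eq:cont}, the set
$$
\{(\alpha,b)\in\Delta\times\Delta_i:\ b\text{ is an $i$-tail of }q_j(\omega_\alpha)\}
$$
is compact. It is therefore the graph of a continuous map on a closed, possibly empty, subset of $\Delta$. Non-empty closed subsets of $\Delta$ are retracts of $\Delta$, so this map has a continuous extension $b_j:\Delta\to\Delta_i$.

By (E2) there is $\alpha$ such that $(b_j(\alpha),t_j(\omega_\alpha))\in E$ for all $j\in J$. Now $t_j(\omega_\alpha)$ is an $i_j$-head of $q_j(\omega_\alpha)$, and $b_j(\alpha)$ is its only possible $i_j$-tail. Hence \eqref{eq:goal} holds for $\omega=\omega_\alpha$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:example}}
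\label{sec:proof}

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:example}}}]
Take $\pa$ and $F_0,\dots,F_n$ from Section~\ref{sec:construction}.

(a) The transformation rule holds for $\pa_C$. So \eqref{eq:def} gives $\pa\subset\pa_C$, while \eqref{eq:nonexc} gives $\pa_F\subset\pa$. The passage from $f$ to $\lambda f(\cdot+u)+\varphi$ puts the representations \eqref{eq:rep} of the former at $x+u$ in bijection with those of the latter at $x$. The rule for $\pa$ then follows from \eqref{eq:def} at exceptional points, and from the rule for $\pa_C$ elsewhere.

Next we check feasibility. Properties (P1) and (P2) are immediate. In (P3) and (P4) the function has a Fr\'echet subgradient, so $\pa$ agrees there with $\pa_C$. Property (P5) is Proposition~\ref{prop:key} with $f_2=\dots=f_n=0$, and (P6) follows from Lemma~\ref{lem:P6}.

(b) By Proposition~\ref{prop:key}, \SR{n} holds on $B_X$, hence on each non-empty bounded set. Apply Proposition~\ref{prop:StoCL}.

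(c) Let $p=p_0+\dots+p_n$ with $p_i\in\pa F_i(\xi_i)$. By \eqref{eq:def} and Lemma~\ref{lem:rigid} there is $q_i\in Q_i$, a Clarke subgradient of $F_i$ at some point, such that $|p_i(d_s)-q_i(d_s)|\le50\eta$ for all $s$. Let $t_{i+1}\in\Delta_{i+1}$ be an $i$-head of $q_i$ witnessing $q_i\in Q_i$.

By (E1) there is an index $i$ with $(t_i,t_{i+1})\notin E$. Then $t_i$ is not an $i$-tail of $q_i$, so $q_i(d_s)<2/3$ for some $s\in N_i$ with $t_i\in[s]$. As $t_i$ is an $(i-1)$-head of $q_{i-1}$, we have $q_{i-1}(d_s)\le-1+2\eta$. For the remaining $n-1$ indices $j$, \eqref{eq:clarke} and \eqref{eq:tree} give $q_j(d_s)\le2\eta$. Since $d_s\in A-a$,
$$
\inf p(A)-p(a)\le p(d_s)\le-\tfrac13+2n\eta+50(n+1)\eta\le-\tfrac13+102\,n\eta<-\tfrac15 .
$$
So \eqref{eq:CL} cannot hold for $f=F_0+\dots+F_n\equiv0$ and $r=-1/10$.
\end{proof}

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:main}}}]
If $A$ is an Asplund set, so is $A-a$, and Propositions~\ref{prop:asplund} and~\ref{prop:StoCL} give (ii). Clearly (ii) implies (iii). If $A$ is not an Asplund set, then Theorem~\ref{thm:example} with $n=1$ shows that (iii) fails.
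\end{proof}

\section{Appendix}
\label{sec:appendix}

We first prove Lemma~\ref{lem:tree}. Step~1 adapts Stegall's argument~\cite{St1} and produces vectors in $D-D$. These do not suffice, because \eqref{eq:CL} is one-sided and sees only the directions in $D$. To get vectors in $D$ itself, we make the construction homogeneous and let its two halves cancel.

For this we use Milliken's theorem~\cite{Mil} for strong subtrees of height two, in the following form. Suppose that the pairs of distinct nodes of equal length are coloured with finitely many colours. Then there is an injective map $e$ of the set of nodes into itself, preserving extension, equality of lengths and the lexicographic order, such that all pairs $\{e(s),e(u)\}$ with $s\ne u$ of equal length have the same colour.

\begin{proof}[\textbf{\emph{Proof of Lemma~\ref{lem:tree}}}]
Put $\theta:=\eta/6$.

\step{Step 1.}
Take a countable $D_0\subset D$, closed under rational convex combinations, such that $\|\cdot\|_{D_0}$ is not separable. Put $W:=D_0-D_0$. For a fixed $d\in D_0$ we have $\|p\|_{D_0}\le\|p\|_W+|p(d)|$, so $\|\cdot\|_W$ is not separable either. Hence we can choose inductively $p_\alpha\in X^*$, for all countable ordinals $\alpha$, such that
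$$
\|p_\alpha-p\|_W\ge1,\quad\forall p\in\mathrm{span}\,\{p_\beta:\ \beta<\alpha\}.
$$
For each $\alpha$ and each finite set $I$ of smaller ordinals there is $w\in W$ with
\begin{equation}
\label{eq:helly}
|p_\alpha(w)-1|<\theta,\qquad|p_\beta(w)|<\theta,\ \ \forall\beta\in I .
\end{equation}
Indeed, the closure of the image of $W$ under $w\mapsto(p_\beta(w))_{\beta\in I\cup\{\alpha\}}$ is compact, convex and symmetric. If it missed the $\alpha$-th unit vector, separation would give numbers $\lambda_\beta$ with $\lambda_\alpha>\|\sum_\beta\lambda_\beta p_\beta\|_W\ge|\lambda_\alpha|$, which is absurd.

Let $P$ be an uncountable norm bounded set of the $p_\alpha$. The topology on $X^*$ of pointwise convergence on $D_0$ has a countable base. After removing countably many elements from $P$, every open set which meets $P$ meets it in an uncountable set. Call such open sets \emph{large}.

We construct, level by level, large sets $U_u$ with $U_{u0}\cup U_{u1}\subset U_u$, points $y_s,y_s'\in D_0$, and numbers $\gamma(s,u)\in\theta\mathbb Z$, such that for all nodes $s,u$ of equal length
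\begin{equation}
\label{eq:level}
|p(y_s-y_s')-\delta_{su}|<\theta,\qquad|p(y_s')-\gamma(s,u)|<\theta,\quad\forall p\in U_u .
\end{equation}
Here $\delta_{su}$ is the Kronecker symbol. At the start of a level give each node the set of its parent, or $X^*$ for the empty node. Then treat the nodes $s$ of this level in turn. Choose $p_{\alpha_u}\in P\cap U_u$ for all $u$ of the level, with $\alpha_s>\alpha_u$ for $u\ne s$. Take $w=y_s-y_s'$ from \eqref{eq:helly} for $\alpha=\alpha_s$ and $I=\{\alpha_u:u\ne s\}$. Let $\gamma(s,u)$ be a point of $\theta\mathbb Z$ nearest to $p_{\alpha_u}(y_s')$. Shrink each $U_u$ to the set of its elements satisfying the two inequalities in \eqref{eq:level}. It remains large, as it contains $p_{\alpha_u}$.

\step{Step 2.}
The function $\gamma$ is bounded, so it takes finitely many values. Colour a pair of nodes $s<u$ of equal length by
$$
\big(\gamma(s,u),\ \gamma(u,s),\ \gamma(s,s),\ \gamma(u,u)\big).
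$$
Apply Milliken's theorem and relabel by $e$. The inclusions between the sets $U_u$ and the inequalities \eqref{eq:level} are preserved. The last two entries of the common colour agree, since the node $01$ is the larger member of one pair and the smaller member of another. So, for non-empty nodes, $\gamma(s,u)$ takes a fixed value $\gamma_<$, $\gamma_=$ or $\gamma_>$ according as $s<u$, $s=u$ or $s>u$.

For $t\in\Delta$ let $t|m$ be its beginning of length $m$. Let $q_t$ be a weak$^*$ cluster point of a sequence whose $m$-th term is in $P\cap U_{t|m}$. Then $q_t$ satisfies the non-strict form of \eqref{eq:level} for every $u=t|m$. Writing $0t$, $1t$, $0s$, $1s$ for concatenations, define
$$
k_t:=2(q_{0t}-q_{1t}),\qquad d_s:=\tfrac12(y_{0s}+y'_{1s})\in D,\qquad c:=\gamma_>-\gamma_< .
$$
Let $s$ have length $m$ and let $u:=t|m$. The number
$$
k_t(d_s)=q_{0t}(y_{0s})+q_{0t}(y'_{1s})-q_{1t}(y_{0s})-q_{1t}(y'_{1s})
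$$
differs by at most $2\theta+\theta+2\theta+\theta=\eta$ from
$$
\big(\delta_{su}+\gamma(0s,0u)\big)+\gamma(1s,0u)-\gamma(0s,1u)-\gamma(1s,1u)=\mathbf 1_s(t)+c .
$$

\step{Step 3.}
Fix a closed ball in $X^*$ containing all $k_t$. The pairs $(k,t)$, with $k$ in this ball and $|k(d_s)-c-\mathbf 1_s(t)|\le\eta$ for all $s$, form a compact set when $X^*$ carries the weak$^*$ topology. Since $\eta<1/2$, $k$ determines $t$. So this set is the graph of a continuous map $\pi$ from a weak$^*$ compact set onto $\Delta$.

By Zorn's lemma and compactness, the domain of $\pi$ has a minimal closed subset $K$ with $\pi(K)=\Delta$. If $V\subset K$ is non-empty and relatively open, then $\pi(K\setminus V)$ is a proper closed subset of $\Delta$. It misses some $[s]$, and therefore $K_s\subset V$.
\end{proof}

Finally, we show that the extra axiom used in \cite{HIZ} is no restriction.

\begin{lem}
\label{lem:P6}
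If $\pa$ satisfies \emph{(P1)--(P5)} on $X$, then it satisfies \emph{(P6)}.
\end{lem}

\begin{proof}
Say that a lower semicontinuous $h$ on $X\times\R$ \emph{splits} at $(x,t)\in\dom h$ if $h(y,s)=f(y)+\kappa s$ near this point, for some lower semicontinuous $f$ and some $\kappa\in\R$. Then $\kappa$ and the values of $f$ near $x$ are determined by $h$. Put $\tilde\pa h(x,t):=\pa f(x)\times\{\kappa\}$ at such points, and $\tilde\pa h(x,t):=\pa_Ch(x,t)$ at all others. Properties (P1)--(P4) and the inclusion in (P6) are clear.

Let $g$ be convex and continuous, and let $h+g$ have a finite minimum at $(\bar x,\bar t)$. If $h$ does not split there, (P5) follows from Clarke's sum rule. If it splits, put
$$
H(x,t):=g(x,t)+\kappa t+(t-\bar t)^2,\qquad\psi(x):=\min_{t\in\R}H(x,t).
$$
The minimum is attained at a unique point $t(x)$. The function $\psi$ is convex, finite and locally bounded above, hence continuous. The convex function $t\mapsto g(\bar x,t)+\kappa t$ has a minimum at $\bar t$. So for each $\delta>0$ we have $H(x,\bar t\pm\delta)>H(x,\bar t)$ when $x$ is near $\bar x$, and by convexity $t(x)\to\bar t=t(\bar x)$ as $x\to\bar x$.

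It follows that $f+\psi$ has a local minimum at $\bar x$. By (P5) for $\pa$, there are $p\in\pa f(x)$ and $q\in\pa\psi(y)$ with $\|x-\bar x\|$, $\|y-\bar x\|$, $|f(x)-f(\bar x)|$ and $\|p+q\|$ as small as we wish. Since $(q,0)$ is a subgradient of $H$ at $(y,t(y))$, we have
$$
(p,\kappa)\in\tilde\pa h(x,\bar t),\qquad\big(q,\,-\kappa-2(t(y)-\bar t)\big)\in\tilde\pa g(y,t(y)).
$$
The sum of these two functionals is arbitrarily small, which proves (P5) for $\tilde\pa$.
\end{proof}

\end{document}
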